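\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\regret}{\mathfrak{R}}
\newcommand{\price}{\mathfrak{p}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Learn}{\textsc{Learn}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\title{The Price of an Outlier: Optimal Regret--Computation Trade-offs\\ for Robust Online Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online convex optimization over $\real^d$ when an unknown number $k$ of the $T$ losses are arbitrary outliers and the learner's loss is capped, as it is under bounded robust losses. We determine the minimax regret on the clean rounds as a function of the number $Q$ of gradient evaluations. Let $L$ be the product of the gradient scale and the comparator norm. For every $Q\ge(T+1)^4$, the minimax regret is the smaller of $T$ and
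\[
\sqrt{T\min\{d,L^2\}}+k\max\Big\{1,\ \min\Big\{\frac{d}{\log Q},\frac{L}{\sqrt{\log Q}}\Big\}\Big\},
\]
up to a factor $\calO(\log^2(2LT))$. The lower bound is unconditional. It shows that no efficient black-box method, whichever robust loss it uses, pays much less than $\min\{d,L\}$ per outlier. It also shows that the exponential cost of RANSAC is unavoidable. The upper bound includes a polynomial-time algorithm with clean regret $\widetilde\calO(\sqrt{dT}+dk)$. This algorithm needs no strong convexity, no bound on the outliers, and no knowledge of $k$, the gradient scale or the comparator norm. The last two enter its regret only through a logarithm.
\end{abstract}

\section{Introduction}

A system that learns from a data stream cannot vet every record, and a few faulty records can outweigh many good ones. A common remedy is to replace the convex loss with a bounded one. This paper determines how much that remedy can achieve with a given amount of computation.

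\paragraph{Outlier robustness}
Bounded losses, such as Tukey's biweight, limit the influence of each observation but are not convex. Barik, Krishna and Tan~\cite{barik} proposed the \Learn{} loss, a bounded transformation of a convex loss whose stationary points are all global minima. Their aim was to combine the robustness of a bounded loss with the tractability of gradient descent.

\paragraph{Online convex optimization (OCO)}
In round $t\in[T]$ the learner plays $\theta_t\in\real^d$ and then gains access to a convex loss $f_t\ge0$. Its total loss is compared with that of a point $u$ chosen in hindsight. We measure computation in the standard way~\cite{ny}, by the number $Q$ of evaluations of the losses and their gradients.

\paragraph{OCO with robustness}
As in~\cite{vanerven,barik}, an unknown set $\calS\subseteq[T]$ of rounds is clean, and the other $k$ rounds are outliers. We cap the learner's loss at a known level, normalized to one, and write $\bar f_t=\min\{f_t,1\}$. The \emph{clean regret} on an interval $I\subseteq[T]$ is
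\begin{equation}\label{eq:regret}
\regret_I(u)=\sum_{t\in\calS\cap I}\big(\bar f_t(\theta_t)-f_t(u)\big).
\end{equation}
If the learner's clean losses stay below the cap, as assumed in~\cite{barik}, this is the usual clean regret. The capped hinge loss bounds the classification error. The capped square loss bounds the loss of clipped predictions when the labels lie in an interval of length one.

We call the coefficient of $k$ in a regret bound the \emph{price of an outlier}. Suppose that the clean losses are $G$-Lipschitz and $\|u\|\le R$, and let $L=GR$. Gradient descent with filtering pays a price $\calO(L)$, which is optimal for uncapped losses~\cite{vanerven}. The price proved in~\cite{barik} requires strong convexity and grows with the distance by which an outlier moves the minimizer. By contrast, exponential weights on the capped losses pays a price $\calO(1)$, but it runs over an exponentially large net. A bounded loss could therefore save a factor as large as $L$, and the issue is how much of this saving is available efficiently.

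\begin{table}[ht]
\centering
\caption{Clean regret against a fixed comparator. Tildes hide powers of $\log(2LT)$.}
\begin{tabular}{lll}
\toprule
Computation & Earlier upper bound & This paper\\
\midrule
Polynomial time & $\calO(L\sqrt T+Lk)$~\cite{vanerven} & $\widetilde\calO(\sqrt{dT}+dk)$\\
$Q$ queries & -- & price $\widetilde\Theta\big(\max\{1,\min\{d/\log Q,\,L/\sqrt{\log Q}\}\}\big)$\\
Unlimited & $\widetilde\calO(\sqrt{dT}+k)$ (folklore) & price $\calO(1)$ needs $e^{\Omega(\min\{d,L^2\})}$ queries\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main contributions}

We answer the following question up to logarithmic factors.
\begin{quote}
\emph{What does an outlier cost a learner that does not know $k$, faces an unbounded domain and unbounded gradients, and has limited computation?}
\end{quote}

\begin{enumerate}
\item \textbf{A polynomial-time algorithm for unbounded domains:} We obtain clean regret $\widetilde\calO(\sqrt{d|I|}+dk_I)$ on every interval $I$, where $k_I$ counts the outliers in $I$ (Theorem~\ref{thm:upper}). The outliers may be arbitrary non-negative convex functions.
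\item \textbf{An exponential lower bound:} Tolerating an $\varepsilon$ fraction of outliers takes $e^{\Omega(\varepsilon d)}$ queries. This holds even when the clean losses have a common zero, and also for smooth, strongly convex losses (Theorem~\ref{thm:lower}). The exponent matches that of RANSAC (Corollary~\ref{cor:ransac}).
\item \textbf{The full trade-off:} We determine the minimax clean regret jointly in $d,L,T,k$ and $Q$ (Theorem~\ref{thm:minimax}).
\item \textbf{Static regret for the \Learn{} loss:} With polynomially many queries, the best multiplicative factor achievable against a fixed comparator is $\widetilde\Theta(d)$ (Corollary~\ref{cor:learn}).
\end{enumerate}

\paragraph{Related works:}
The closest results are batch algorithms for halfspaces. The ratio $d/\log Q$ arises from subsampling~\cite{ransac,kearnsli}, and the ratio $L/\sqrt{\log Q}$ from the margin algorithm of Diakonikolas, Kane and Manurangsi~\cite{dkm}. We attain both ratios online, for general convex losses, with coefficient one on the comparator's clean loss. We also prove that neither can be improved in the oracle model. Appendix~\ref{app:related} discusses other work and the sources of our techniques.

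\section{Preliminaries and notation}

Logarithms are natural, $x^+=\max\{x,0\}$, and $c,C$ denote positive absolute constants. The horizon $T\ge2$ is known. The adversary fixes convex functions $f_t:\real^d\to[0,\infty)$ and the set $\calS$ in advance. The learner may randomize. We write $k_I=|I\setminus\calS|$.

The clean losses are assumed to be \emph{$G$-regular}:
\begin{equation}\label{eq:regular}
\|g\|\le G\max\{1,f_t(\theta)\}\qquad\text{for all }t\in\calS,\ \theta\in\real^d,\ g\in\partial f_t(\theta).
\end{equation}
This covers $G$-Lipschitz losses and non-negative smooth losses. It also covers the losses of~\cite{barik}. Those are $m$-strongly convex and satisfy $\|\nabla f_t(\theta)\|\le G_0+L_0\|\theta-\omega_t\|$, where $\omega_t$ minimizes $f_t$. Since $f_t(\theta)\ge\frac m2\|\theta-\omega_t\|^2$, they are regular with $G=G_0+L_0\sqrt{2/m}$.

After playing $\theta_t$, the learner may query any of $f_1,\dots,f_t$ at any point, and it receives the value and a subgradient. The total number of queries is at most $Q$. Our lower bounds hold for every \emph{local} oracle, meaning one that gives the same answer for functions that agree near the query point. Such an oracle may return the subgradient of least norm, or all derivatives that exist.

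\paragraph{\Learn{} loss}
Up to an additive constant, the \Learn{} loss of~\cite{barik} with parameters $a,b>0$ is $\rho\circ f_t$, where
\[
\rho(x)=a\log\frac{1+b}{e^{-x/a}+b}.
\]
The function $\rho$ is increasing, concave and bounded, and $\rho(0)=0$. Hence
\begin{equation}\label{eq:rho}
\rho(1)\min\{x,1\}\le\rho(x)\le\max\{\rho'(0),\rho(\infty)\}\min\{x,1\}\qquad(x\ge0).
\end{equation}

\section{Robust online convex optimization}

Our base learner maintains a log-concave density. It replaces each loss with an affine minorant, which it normalizes under the current density. It then has two moves. The \emph{forward} move shifts mass towards small loss. The \emph{reverse} move bets that the round is a harmful outlier and shifts mass the other way.

\begin{algorithm}[ht]
\caption{Base learner with step size $\eta$, radius $R$ and reversal strength $\beta$}\label{alg:base}
\begin{algorithmic}[1]
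\STATE \textbf{Initialize:} $\pi=\mathcal N(0,(R^2/d)\,\mathrm{Id})$
\FOR{each round $t$}
\STATE \textbf{Propose:} $\theta_t=\E_{\pi}\theta$, and query $f_t(\theta_t)$ and $g_t\in\partial f_t(\theta_t)$
\STATE \textbf{Construct:} $h_t(\theta)=f_t(\theta_t)+\inner{g_t}{\theta-\theta_t}$, \ $A_t=\E_\pi h_t^+$, \ $Y_t=h_t/\max\{1,A_t\}$
\STATE \textbf{Update:} multiply $\pi$ by $e^{-\eta Y_t^+}$ (forward) or by $e^{\beta Y_t}$ (reverse), and normalize
\ENDFOR
\end{algorithmic}
\end{algorithm}

We do not know when to start the base learner or when to reverse it. An \emph{expert} is therefore a copy of the base learner specified by
\begin{itemize}
\item a starting round in $[T]$;
\item a set of at most $n-1$ rounds in which it moves in reverse;
\item a step size $\eta\in\{2^{-1},\dots,2^{-\lceil\log_2T\rceil}\}$ and a radius $R\in\{2^0,\dots,2^T\}$.
\end{itemize}
The integer $n\ge1$ sets the computational budget. There are $N\le(T+1)^{n+2}$ experts, and each makes one query per round. Algorithm~\ref{alg:experts} combines them with the multiplicative rule of~\cite{gaillard,daniely15}. Unless stated otherwise, $\beta$ is the absolute constant $c_0$ of Lemma~\ref{lem:surrogate}.

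\begin{algorithm}[ht]
\caption{Combining the experts}\label{alg:experts}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $w_i=1$ for every expert $i$
\FOR{$t=1,\dots,T$}
\STATE \textbf{Play:} the proposal $\theta_t^i$ with probability $p_i\propto\eta_iw_i$, among the experts that have started
\STATE \textbf{Define:} $\ell_t=\sum_ip_i\bar f_t(\theta_t^i)$ and $r_t^i=\ell_t-\bar f_t(\theta_t^i)$
\STATE \textbf{Update:} $w_i\gets w_i(1+\eta_ir_t^i)$ for these experts, and let each make its move
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Clean regret analysis}

\subsubsection{Unbounded domain via an expert framework}

All our upper bounds follow from one lemma. It applies to any base learner with a forward and a reverse move.

\begin{lemma}\label{lem:framework}
Fix numbers $v_t\ge0$ for $t\in\calS$, and $K,P\ge0$ and $\Lambda_0\ge\max\{1,\log N\}$. Suppose that, for each step size $\eta$ in the grid, the base learner has a potential $\Phi\ge0$ whose initial value is at most $\Lambda_0$. Suppose also that the following hold in every round $t$ and every state, where $\theta$ is the proposal in that state.
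\begin{enumerate}
\item[(i)] If $t\in\calS$, the forward move has $\Delta\Phi\le-\eta(\bar f_t(\theta)-v_t)+K\eta^2$.
\item[(ii)] If $t\notin\calS$, either the forward move has $\Delta\Phi\le\eta P+K\eta^2$, or the reverse move has $\Delta\Phi\le-2\Lambda_0/n$.
\end{enumerate}
Then on every interval $I$, Algorithm~\ref{alg:experts} satisfies
\[
\sum_{t\in\calS\cap I}(\ell_t-v_t)\le(K+5)\sqrt{\Lambda_0|I|}+(P+1)k_I.
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:experts} makes at most $(T+1)^{n+3}$ queries. For every $\calS$ and $G$ satisfying~\eqref{eq:regular}, every $u\in\real^d$ and every interval $I$,
\[
\E\,\regret_I(u)\le C\Big(\sqrt{\Lambda|I|}+\frac{\Lambda}{n}\,k_I\Big),
\qquad
\Lambda=d\log\big(2T(1+G)(1+\|u\|)\big)+n\log(2T).
\]
For $n=1$, a randomized implementation attains this bound with a number of arithmetic operations polynomial in $d$, $T$ and the bit length of the oracle's answers.
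\end{theorem}

The algorithm does not use $k$, $G$ or $\|u\|$. Since the bound holds on every interval, it also applies to changing comparators. If the comparator is constant on each of $p$ intervals, the Cauchy--Schwarz inequality gives clean dynamic regret $C(\sqrt{\Lambda pT}+\Lambda k/n)$, with $\Lambda$ evaluated at the largest comparator norm.

\subsubsection{Lower bound}

\begin{theorem}\label{thm:lower}
Let $s\ge1$ be an integer and $W$ a positive multiple of $32$, with $sW\le d$ and $Q+T\le e^{s/8}/32$. Consider any randomized learner that makes at most $Q$ queries to a local oracle, and let $0\le k\le T$.
\begin{enumerate}
\item[(a)] There is a sequence of $5W\sqrt s$-Lipschitz losses with at most $k$ outliers, whose clean losses all vanish at a unit vector $u$, such that
\[
\E\,\regret_{[T]}(u)\ge\tfrac18\min\{T,\ kW/32\}.
\]
\item[(b)] If $kW\ge32T$, there is also a sequence of smooth, strongly convex losses with condition number at most $432W^2s$ and at most $k$ outliers, such that $\E\,\regret_{[T]}(u)\ge T/16$ for some $\|u\|\le1$.
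\end{enumerate}
\end{theorem}

The same obstruction appears without any online aspect.

\begin{corollary}\label{cor:ransac}
Let $1/\varepsilon\le d$ be a positive multiple of $32$. There is a distribution over finite lists of non-negative convex functions on $\real^d$ in which all but an $\varepsilon$ fraction of the functions have a common zero, with the following property. With probability at least $1-(Q+1)e^{-\lfloor\varepsilon d\rfloor/8}$, any algorithm making $Q$ local queries outputs a point at which at least a quarter of the functions are at least $1$.
\end{corollary}

RANSAC~\cite{ransac} repeatedly samples $\calO(d)$ functions and finds a common zero. A clean sample of this size gives a zero of most clean functions~\cite{calafiore}, and a sample is clean with probability $e^{-\calO(\varepsilon d)}$. Corollary~\ref{cor:ransac} shows that this exponent is optimal up to a constant.

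\subsubsection{Minimax regret}

Let $\regret^\star$ be the minimax value of $\E\,\regret_{[T]}(u)$ over learners that make at most $Q$ queries. The adversary chooses at most $k$ outliers, $L$-regular clean losses, and $\|u\|\le1$. By rescaling, this covers $G$-regular losses with $\|u\|\le R$ and $L=GR$.

\begin{theorem}\label{thm:minimax}
Let $d\ge1$, $L\ge1$, $0\le k\le T$ and $Q\ge(T+1)^4$. Define
\[
\price=\max\Big\{1,\min\Big\{\frac d{\log Q},\frac L{\sqrt{\log Q}}\Big\}\Big\},
\qquad
\mathfrak r=\min\Big\{T,\ \sqrt{T\min\{d,L^2\}}+k\,\price\Big\}.
\]
Then
\[
c\,\mathfrak r\le\regret^\star\le C\,\mathfrak r\,\log^2(2LT).
\]
The upper bound is attained without knowledge of $k$. The lower bound holds even if $k$ is known and all losses are $L$-Lipschitz.
\end{theorem}

\subsection{Regret analysis of the \Learn{} loss}

Barik, Krishna and Tan bound the regret in the \Learn{} loss against the per-round minimizers, in terms of their path length. Against a fixed comparator, an efficient learner must lose a multiplicative factor.

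\begin{corollary}\label{cor:learn}
There are $c',C'>0$, depending only on $a$ and $b$, such that the following hold. If all losses are $G$-regular, then for every $u$ the polynomial-time algorithm of Theorem~\ref{thm:upper} satisfies
\[
\E\sum_t\rho(f_t(\theta_t))\le C'\Lambda\sum_t\rho(f_t(u))+C'\sqrt{\Lambda T}.
\]
Conversely, let $Q\ge T\ge d\ge C\log Q$. For every learner making $Q$ queries there are $5d$-Lipschitz losses and a unit vector $u$ with
\[
\E\sum_t\rho(f_t(\theta_t))\ge c'T
\qquad\text{and}\qquad
\sum_t\rho(f_t(u))\le C'\,\frac{\log Q}{d}\,T.
\]
\end{corollary}

\paragraph{An overview of proof techniques}
For the upper bound, the potential is $\Phi=-\log\pi(U)$, where $U$ is a small ball around $u$. An outlier raises $\Phi$ substantially only if $Y_t$ is large on $U$. But $Y_t$ has exponential tails under $\pi$, so reversing such an outlier lowers $\Phi$ by a large amount. After $n$ reversals the total decrease is twice the initial bound on $\Phi$. Since $\Phi\ge0$, the clean rounds must have supplied the difference as negative regret. That surplus pays for switching to a fresh expert, so no expert needs more than $n-1$ reversals, however large $k$ is.

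For the lower bound, the comparator is a hidden vector with $s$ nonzero coordinates among $sW$. Each round penalizes one random coordinate, and the round is an outlier if that coordinate is in the hidden support. A term common to all losses forces the learner to spread its mass over many coordinates. This term makes an exception for the hidden vector, but each query detects the exception with probability only $e^{-s/8}$.

\section{Conclusion and future work}

A bounded loss can reduce the price of an outlier to a constant, but only at exponential cost. With polynomially many queries the price is $\min\{d,L\}$ up to logarithms, and Theorem~\ref{thm:minimax} describes the budgets in between.

Our results concern the capped regret~\eqref{eq:regret} and black-box access to the losses. The lower bound does not apply to algorithms that exploit an explicit formula for a particular loss. Two questions remain within the model. One is whether the factor $\log(2LT)$ can be removed from the polynomial-time price. The other is whether the same regret is possible with $\calO(d^2)$ operations per round, since our implementation relies on log-concave sampling and is far from practical.

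\appendix

\section{Related Work}\label{app:related}

\paragraph{Outlier robust online learning}
Clean regret was introduced in~\cite{vanerven} for bounded domains and known $k$. Zhang and Cutkosky~\cite{zhang} treat corrupted gradients on unbounded domains, with regret $\widetilde\calO(G\|u\|(\sqrt T+k))$ when $G$ and $k$ are known. These bounds and those of~\cite{barik} are dimension-free and concern uncapped losses, but they are polynomial in the gradient scale. Additive corruption bounds are also known for contextual search~\cite{pps} and online inverse optimization~\cite{cai}. In robust stochastic optimization, the optimal rates under bounded gradient covariance are linear in the diameter~\cite{gao}.

\paragraph{Robust losses and computational limits}
Limits of convex surrogates are shown in~\cite{blss,ckmy}. Conditional hardness for explicit fitting problems appears in~\cite{abss,hardt,daniely16,dkm}. For halfspaces with margin $\gamma$, the papers~\cite{birnbaum,dkm} trade running time against the approximation ratio $\alpha$. The proper learner of~\cite{dkm} has running time exponential in $\widetilde\calO(1/(\alpha\gamma)^2)$, and that paper proves a nearly matching conditional lower bound for constant $\alpha$. To our knowledge, no earlier work gives a tight oracle trade-off for convex losses with outliers.

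\paragraph{Sources of the techniques}
Log-concave exponential weights is classical~\cite{kv,nr}, and density updates are used against corruption in~\cite{pps}. Indexing experts by a few guessed rounds goes back to~\cite{bps}. Guessing a few corrections for the effect of outliers appears in~\cite{dkm}. The grid of radii follows~\cite{jacobsen,barik}. Hiding a random set from an oracle by concentration is familiar from submodular optimization~\cite{sf}.

\section{The Expert Framework}

\subsection{Proof of Lemma~\ref{lem:framework}}

The choice of $p_i$ gives $\sum_i\eta_iw_ir_t^i=0$, so the weights always sum to $N$. They remain positive because $|\eta_ir_t^i|\le1/2$. Recall that $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. For every expert $i$ and every interval $J$ beginning at its starting round, it follows that
\[
\sum_{t\in J}r_t^i\le\frac{\log N}{\eta_i}+\eta_i|J|.
\]
Since $r_t^i\ge-1$ in outlier rounds,
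\begin{equation}\label{eq:meta}
\sum_{t\in\calS\cap J}\big(\ell_t-\bar f_t(\theta_t^i)\big)\le\frac{\Lambda_0}{\eta_i}+\eta_i|J|+k_J.
\end{equation}

Fix $\eta$ in the grid. We divide $I$ into segments. Start a base learner in the first round not yet covered. Call an outlier round \emph{harmful} if the forward move from the current state has $\Delta\Phi>\eta P+K\eta^2$. Move in reverse in harmful rounds and forward in all others. End the segment at the $n$-th harmful round or at the end of $I$, whichever comes first.

Consider a segment $J$ with $j\le n$ harmful rounds. The move in its last round does not affect its proposals. So some expert $i$, with at most $n-1$ reversals, makes exactly these proposals. Summing (i) and (ii) over $J$ and using $\Phi\ge0$ gives
\[
0\le\Lambda_0-\eta\sum_{t\in\calS\cap J}\big(\bar f_t(\theta_t^i)-v_t\big)+K\eta^2|J|+\eta Pk_J-\frac{2j\Lambda_0}n.
\]
Combining this with~\eqref{eq:meta},
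\[
\sum_{t\in\calS\cap J}(\ell_t-v_t)\le\frac{2\Lambda_0}{\eta}\Big(1-\frac jn\Big)+(K+1)\eta|J|+(P+1)k_J.
\]
Every segment except possibly the last has $j=n$. Hence
\[
\sum_{t\in\calS\cap I}(\ell_t-v_t)\le\frac{2\Lambda_0}\eta+(K+1)\eta|I|+(P+1)k_I.
\]
Let $\eta^*=\sqrt{\Lambda_0/|I|}$. If $\eta^*\le1$, the grid contains some $\eta\in[\eta^*/2,\eta^*]$, which gives the claim. Otherwise the left side is at most $|I|\le\sqrt{\Lambda_0|I|}$. \qed

\section{Bounds on the Clean Regret in an Unbounded Domain}\label{app:upper}

To cover the polynomial-time implementation, we allow Algorithm~\ref{alg:base} to compute its integrals approximately. With $\mu=\E_\pi\theta$ and $\xi=\eta/5$, we require only
\begin{equation}\label{eq:approx}
|\inner{v}{\theta_t-\mu}|\le\xi\,\E_\pi|\inner v{\theta-\mu}|\ \text{ for all }v\in\real^d,
\qquad
\E_\pi h_t^+\le A_t\le(1+\xi)\E_\pi h_t^+.
\end{equation}
Both moves preserve log-concavity, because $Y_t$ is affine and $Y_t^+$ is convex.

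\begin{lemma}\label{lem:surrogate}
There is an absolute constant $c_0>0$ such that, under~\eqref{eq:approx},
\[
Y_t^+\le f_t,\qquad
\bar f_t(\theta_t)-\eta\le\E_\pi Y_t^+\le1,\qquad
\E_\pi e^{c_0|Y_t|}\le2.
\]
\end{lemma}

\begin{proof}
Convexity gives $h_t\le f_t$. Together with $f_t\ge0$, this gives the first claim.

Put $A=\E_\pi h_t^+$, $X=\inner{g_t}{\theta-\mu}$ and $\sigma=\E_\pi|X|$. By~\eqref{eq:approx},
\[
h_t\ge f_t(\theta_t)+X-\xi\sigma.
\]
Since $\E_\pi X^+=\sigma/2$ and $\xi\le1/10$, we have $A\ge\sigma/2-\xi\sigma\ge\sigma/4$. Therefore
\[
A\ge\E_\pi h_t\ge f_t(\theta_t)-4\xi A.
\]
In particular, $f_t(\theta_t)\le(1+4\xi)A$ and $\E_\pi|h_t|=2A-\E_\pi h_t\le3A$. The first of these inequalities gives
\[
1\ge\E_\pi Y_t^+\ge\frac{\min\{1,A\}}{1+\xi}\ge\frac{\bar f_t(\theta_t)}{(1+\xi)(1+4\xi)}\ge\bar f_t(\theta_t)-5\xi.
\]
The second gives $\E_\pi|Y_t|\le3$, so Fact~\ref{fact:borell} proves the last claim with $c_0=c_B/3$.
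\end{proof}

\begin{lemma}\label{lem:potential}
Let $U$ be a ball, $\Phi(\pi)=-\log\pi(U)$, $H=\E_\pi[Y_t^+\mid U]$ and $K=1+c_0^{-2}$. The forward move has
\[
\Delta\Phi\le\eta\big(H-\bar f_t(\theta_t)\big)+K\eta^2.
\]
If $\beta H\ge\log2$, the reverse move has
\[
\Delta\Phi\le\log\E_\pi e^{\beta Y_t}-\beta H+\log2.
\]
\end{lemma}

\begin{proof}
Multiplying $\pi$ by $e^F$ and normalizing changes $\Phi$ by
\[
\log\E_\pi e^F-\log\E_\pi[e^F\mid U].
\]
Lemma~\ref{lem:surrogate} implies $\E_\pi Y_t^2\le2/c_0^2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
\[
\log\E_\pi e^{-\eta Y_t^+}\le-\eta\E_\pi Y_t^++\eta^2/c_0^2\le-\eta\bar f_t(\theta_t)+K\eta^2.
\]
Jensen's inequality gives $\E_\pi[e^{-\eta Y_t^+}\mid U]\ge e^{-\eta H}$, which proves the first bound. For the second, use $e^{\beta Y_t}\ge e^{\beta Y_t^+}-1$ and Jensen's inequality again:
\[
\E_\pi[e^{\beta Y_t}\mid U]\ge e^{\beta H}-1\ge e^{\beta H}/2.\qedhere
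\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Regret.}
The number of queries is at most $NT$. We may assume $\|u\|\le2^T$, since otherwise $\Lambda\ge T\log2$ and the trivial bound $|I|$ suffices. We may also assume $\sum_{t\in\calS\cap I}f_t(u)\le T$, since otherwise the regret is negative.

Let $U$ be the ball of radius $r=1/((1+G)T)$ around $u$, and let $v_t=\sup_Uf_t$. Lemma~\ref{lem:ball}(a) gives
\begin{equation}\label{eq:smoothing}
\sum_{t\in\calS\cap I}\big(v_t-f_t(u)\big)\le\frac2T\sum_{t\in\calS\cap I}\max\{1,f_t(u)\}\le4.
\end{equation}
Use the smallest radius $R\ge\|u\|$ in the grid, so that $r\le R\le2(1+\|u\|)$. By Lemma~\ref{lem:ball}(b), the initial potential is at most $d(3+\log(R/r))\le4\Lambda$. Also $\log N\le3n\log(2T)$. We may therefore take $\Lambda_0=4\Lambda$.

We check the hypotheses of Lemma~\ref{lem:framework} with
\[
P=\frac1{c_0}\Big(\frac{2\Lambda_0}n+\log4\Big).
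\]
In a clean round $H\le v_t$, so Lemma~\ref{lem:potential} gives (i). In an outlier round with $H\le P$, the forward move satisfies (ii). If $H>P$, the reverse move with $\beta=c_0$ has
\[
\Delta\Phi\le\log4-c_0H\le-2\Lambda_0/n.
\]
Finally, $\ell_t$ is the conditional expectation of the capped loss of the point played, and $P+1=\calO(\Lambda/n)$. Lemma~\ref{lem:framework} and~\eqref{eq:smoothing} now give the stated bound.

\paragraph{Running time for $n=1$.}
There are at most $(T+1)^3$ experts, and all their moves are forward. The reverse move occurs only in the analysis. It suffices to ensure~\eqref{eq:approx} for all experts and rounds with probability $1-1/T$, because failure then adds at most one to the expected regret.

Each density is proportional to $e^{-V}$ for the explicit function
\[
V(\theta)=\frac{d\|\theta\|^2}{2R^2}+\eta\sum_{t'}Y_{t'}^+(\theta),
\]
where the sum is over the expert's earlier rounds. Let $\Gamma$ bound the norms of the subgradients returned so far. The minimizer of $V$ has norm at most $R^2T\Gamma$. By Fact~\ref{fact:strong}, the centered ball of radius $R^2T\Gamma+R/\sqrt\delta$ has mass at least $1-\delta$. Since $\log R\le T$, Fact~\ref{fact:sampling} produces samples within total variation distance $2\delta$ of $\pi$ in time $\mathrm{poly}(d,T,\log(2+\Gamma),1/\delta)$.

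Suppose first that the samples are exact, and let $\theta_t$ be the mean of $M$ of them. Its expected squared distance from $\mu$, in the norm given by the inverse covariance of $\pi$, is $d/M$. By Fact~\ref{fact:borell}, the standard deviation of a linear function is at most a constant times its mean absolute deviation. So the first condition in~\eqref{eq:approx} fails with probability $\calO(d/(M\xi^2))$.

When that condition holds, the proof of Lemma~\ref{lem:surrogate} gives $\E_\pi|h_t|\le3A$, and hence $\E_\pi h_t^2=\calO(A^2)$. The average of $h_t^+$ over $M$ fresh samples therefore has relative error at most $\xi/3$, except with probability $\calO(1/(M\xi^2))$. Dividing it by $1-\xi/3$ gives a valid $A_t$.

Since $\xi\ge1/(10T)$, polynomial values of $M$ and $1/\delta$ make the total failure probability at most $1/T$. \qed

\section{Lower Bounds}

\subsection{The construction}

Let $D=sW$, and divide $[D]$ into $s$ blocks of size $W$. We work with the variable $x=\sqrt s\,(\theta_1,\dots,\theta_D)$, formed from the first $D$ coordinates of $\theta$. Let $z\in\{0,1\}^D$ have exactly one nonzero entry in each block, chosen independently and uniformly. The point $x=z$ corresponds to a unit vector $u$. Define
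\[
\calC_0=\Big\{w\in[0,1]^D:\sum_jw_j\ge\frac{3D}4\Big\},
\qquad
\calC_z=\Big\{w\in\calC_0:\inner wz\ge\frac s2\Big\}.
\]
Both sets are convex and contain the all-ones vector. For $\star\in\{0,z\}$ and $j\in[D]$, put
\[
\varphi_\star(x)=\max_{w\in\calC_\star}\Big\{3-\frac6s\inner wx-\frac{\|w\|^2}D\Big\},
\qquad
F_j^\star(x)=\max\{0,\ \varphi_\star(x),\ 5Wx_j\}.
\]
These functions are convex. The unique maximizer $w_\star(x)$ is the Euclidean projection of $-3Wx$ onto $\calC_\star$, and $\nabla\varphi_\star(x)=-(6/s)w_\star(x)$. Thus $\|\nabla\varphi_\star\|^2\le36W/s$, and $F_j^\star$ is $5W\sqrt s$-Lipschitz as a function of $\theta$.

Call a point $x$ \emph{revealing} if $\inner{w_0(x)}z\le s/2$.

\begin{lemma}\label{lem:construction}
The following hold.
\begin{enumerate}
\item[(a)] If $z_j=0$, then $F_j^z(z)=0$.
\item[(b)] For every $x$, at least $D/4$ indices $j$ satisfy $F_j^0(x)\ge1$.
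\item[(c)] A fixed $x$ is revealing with probability at most $e^{-s/8}$. If $x$ is not revealing, then $\varphi_z=\varphi_0$ in a neighborhood of $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because the definition of $\calC_z$ gives $\varphi_z(z)\le0$.

For (b), assume $\varphi_0(x)<1$, since otherwise every index qualifies. Let $w\in\calC_0$ be the indicator of the $3D/4$ smallest coordinates of $x$. Then
\[
1>\varphi_0(x)\ge2-\frac6s\inner wx,
\]
so $\inner wx>s/6$. The average of these coordinates thus exceeds $2/(9W)>1/(5W)$. Each of the remaining $D/4$ coordinates is at least as large, and so satisfies $5Wx_j>1$.

For (c), $\inner{w_0(x)}z$ is a sum of $s$ independent variables in $[0,1]$, with mean at least $3s/4$. Hoeffding's inequality bounds the probability that it is at most $s/2$ by $e^{-s/8}$. If it exceeds $s/2$, continuity of $w_0$ gives $w_0(x')\in\calC_z$ for all $x'$ near $x$. The two maxima then coincide at every such $x'$.
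\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Part (a).}
The case $k=0$ is trivial, so let $k\ge1$ and $T'=\min\{T,kW/32\}$. Draw $j_1,\dots,j_{T'}$ independently and uniformly from $[D]$. The loss in round $t\le T'$ is $F_{j_t}^z$, and this round is an outlier if $z_{j_t}=1$. All later losses are zero.

Let $E_1$ be the event that there are more than $k$ outliers. Markov's inequality gives $\Pr(E_1)\le T'/(Wk)\le1/32$. On $E_1$, replace all losses by zero and declare all rounds clean. Every resulting instance is admissible, and its regret against $u$ is non-negative by Lemma~\ref{lem:construction}(a).

Now run the learner, with the same internal randomness, on $F_{j_1}^0,\dots,F_{j_{T'}}^0$ followed by zeros. This reference run is independent of $z$. Let $\lambda_t$ be its capped loss in round $t$. Its play in that round is independent of $j_t$, so Lemma~\ref{lem:construction}(b) gives $\E\lambda_t\ge1/4$ for $t\le T'$.

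Let $E_2$ be the event that some query or play of the reference run is revealing. Lemma~\ref{lem:construction}(c) gives
\[
\Pr(E_2)\le(Q+T)e^{-s/8}\le1/32.
\]
Outside $E_1\cup E_2$, locality of the oracle and induction over the queries show that the two runs have the same answers, plays and losses. Therefore
\[
\E\,\regret_{[T]}(u)\ge\sum_{t\le T'}\big(\E\lambda_t-\Pr(z_{j_t}=1)-\Pr(E_1\cup E_2)\big)
\ge T'\Big(\frac14-\frac1W-\frac1{16}\Big)\ge\frac{T'}8.
\]
Some fixed instance attains at least this average.

\paragraph{Part (b).}
Here $T'=T$. Let $\chi(y)=(y^+)^2$ for $y\le1$ and $\chi(y)=2y-1$ for $y>1$. Replace $F_j^\star$ by
\[
\widetilde F_j^\star(x)=\chi(\varphi_\star(x))+(5Wx_j)^2+\frac{\|x\|^2}{16s}.
\]
This function is $1/(8s)$-strongly convex in $x$. The gradient of $\varphi_\star$ is $(18W/s)$-Lipschitz, and $\chi'$ is $2$-Lipschitz with values in $[0,2]$. Hence the gradient of $\widetilde F_j^\star$ has Lipschitz constant at most
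\[
\frac{72W}s+\frac{36W}s+50W^2+\frac1{8s}\le54W^2.
\]
The condition number is thus at most $432W^2s$. If $d>D$, extend the last quadratic term to all $d$ rescaled coordinates.

We have $\widetilde F_j^0\ge1$ wherever $F_j^0\ge1$, and $\widetilde F_j^z(z)=1/16$ when $z_j=0$. On $E_1$, use only the last quadratic term in every round and declare all rounds clean. The argument of part (a) shows that the learner's expected clean capped loss is at least $T/8$. The comparator's clean loss is at most $T/16$. \qed

\subsection{Proof of Corollary~\ref{cor:ransac}}

Take $W=1/\varepsilon$, $s=\lfloor\varepsilon d\rfloor$ and the list $F_1^z,\dots,F_D^z$. By Lemma~\ref{lem:construction}(a), all but an $\varepsilon$ fraction of these functions vanish at $z$. Run the algorithm on $F_1^0,\dots,F_D^0$. With the stated probability, none of its $Q$ queries is revealing and neither is its output. In that case it returns the same point on both lists, the two lists agree there, and Lemma~\ref{lem:construction}(b) applies. \qed

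\section{The Minimax Regret and the \Learn{} Loss}

\subsection{Proof of Theorem~\ref{thm:minimax}}

Write $q=\log Q$ and $\tau=\log(2LT)$. The budget allows every $n$ up to
\[
n_Q=\lfloor q/\log(T+1)\rfloor-3\ge\max\{1,\ q/(5\tau)\}.
\]
The regret never exceeds $T$, so for the upper bound it suffices to consider the second expression in $\mathfrak r$.

\paragraph{Upper bound when $d\le L^2$.}
Take $n=\min\{n_Q,d\}$, so that $\Lambda=\calO(d\tau)$. Theorem~\ref{thm:upper} gives the term $\calO(\sqrt{dT\tau})$ and the price
\[
\calO(d\tau/n)=\calO(\tau+d\tau^2/q).
\]
If $n=d$, this price is $\calO(\tau)$ and we are done. Otherwise $n=n_Q$, and we must also show how to obtain the price $\calO(1+L\tau/\sqrt q)$.

Run Algorithm~\ref{alg:base} with exact integrals and $R=1$. Whenever $\|\nabla Y_t\|>L$, replace $Y_t$ by zero. This never happens in a clean round, by~\eqref{eq:regular} and the inequality $A_t\ge f_t(\theta_t)$. When it does happen, the forward move has $\Delta\Phi=0$.

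Every density proportional to $\pi e^{\lambda Y_t}$ is $d$-strongly log-concave. By Fact~\ref{fact:strong}, the function $\lambda\mapsto\log\E_\pi e^{\lambda Y_t}$ has second derivative at most $L^2/d$. Since $\E_\pi Y_t\le1$,
\[
\log\E_\pi e^{\beta Y_t}\le\beta+\frac{\beta^2L^2}{2d}.
\]
Let $\Lambda_0=4\Lambda$, evaluated at $G=L$ and $\|u\|=1$, and note that $\Lambda_0\ge n$. Choose
\[
\beta=\frac1L\sqrt{\frac{d\Lambda_0}n},\qquad P=1+\frac{4\Lambda_0}{n\beta}.
\]
If $H>P$, Lemma~\ref{lem:potential} shows that the reverse move has
\[
\Delta\Phi\le\frac{\Lambda_0}{2n}-\frac{4\Lambda_0}n+\log2\le-\frac{2\Lambda_0}n.
\]
The rest of the proof of Theorem~\ref{thm:upper} is unchanged, and $P=\calO(1+L\tau/\sqrt q)$. The learner chooses the better of the two versions from $d,L,T$ and $Q$. Its price is $\calO(\tau^2\price)$.

\paragraph{Upper bound when $d>L^2$.}
Take
\[
n=\min\{n_Q,\lceil L^2\rceil\},\qquad
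\Lambda_0=\frac{L^2}2+(n+2)\log(T+1),\qquad
P=2\sqrt{\Lambda_0/n}.
\]
Use gradient descent from $\theta=0$ as the base learner. Let $g=g_t/\max\{1,f_t(\theta)\}$, and replace $g$ by zero if $\|g\|>L$. The forward move is $\theta\gets\theta-\eta g/L^2$, and the reverse move is $\theta\gets\theta+Pg/L^2$.

Put $\Phi=L^2\|\theta-u\|^2/2$ and $H=\inner g{u-\theta}$. Expanding the square shows that the forward move has $\Delta\Phi\le\eta H+\eta^2/2$, and the reverse move has $\Delta\Phi\le-PH+P^2/2$. In a clean round,
\[
H\le\frac{f_t(u)-f_t(\theta)}{\max\{1,f_t(\theta)\}}\le f_t(u)-\bar f_t(\theta).
\]
If $H>P$, the reverse move has $\Delta\Phi\le-P^2/2=-2\Lambda_0/n$. So Lemma~\ref{lem:framework} applies with $v_t=f_t(u)$ and $K=1/2$. It gives regret
\[
\calO\big(L\sqrt{T\tau}+k\tau\max\{1,L/\sqrt q\}\big).
\]
Here $\max\{1,L/\sqrt q\}=\price$, because $L\ge\sqrt q$ implies $d/q>L^2/q\ge L/\sqrt q$.

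\paragraph{Lower bound.}
We combine two standard instances with Theorem~\ref{thm:lower}. For a fair bit $y\in\{0,1\}$ and any real $x$, we have $\E\min\{|x-y|,1\}\ge1/2$.

First, let $d'=\min\{d,\lfloor L^2\rfloor,T\}$. Let $j(t)$ cycle through $[d']$, and take
\[
f_t(\theta)=\big|\sqrt{d'}\inner{e_{j(t)}}\theta-y_t\big|
\]
with independent fair bits $y_t$ and no outliers. The learner's expected capped loss is at least $T/2$. Choose $u\in\{0,1/\sqrt{d'}\}^{d'}$ according to the majority bit of each coordinate. On a coordinate used $m$ times, Khintchine's inequality bounds the expected loss of $u$ by $m/2-\sqrt{m/8}$. Since $m\ge T/(2d')$, we obtain $\regret^\star\ge\sqrt{d'T}/4$.

Second, use $f_t(\theta)=|\inner{e_1}\theta-y_t|$ for $t\le k$, and zero losses afterwards. Draw another fair bit $y$, set $u=ye_1$, and declare the rounds with $y_t\ne y$ to be outliers. This gives $\regret^\star\ge k/4$.

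Third, let $s=\lceil8\log(64Q)\rceil=\calO(q)$. Let $W$ be the largest non-negative multiple of $32$ that is at most $\min\{d/s,L/(5\sqrt s)\}$. If $W=0$, then $\price=\calO(1)$ and the second bound suffices. Otherwise $W\ge c\,\price$, and Theorem~\ref{thm:lower}(a) gives $\regret^\star\ge c\min\{T,k\price\}$.

The largest of these bounds is at least $c\,\mathfrak r$. \qed

\subsection{Proof of Corollary~\ref{cor:learn}}

Apply Theorem~\ref{thm:upper} with $n=1$ and $\calS=\{t:f_t(u)\le1\}$. Then $\sum_t\bar f_t(u)=k+\sum_{t\in\calS}f_t(u)$, and each round outside $\calS$ costs the learner at most one. Hence
\[
\E\sum_t\bar f_t(\theta_t)\le C\Lambda\sum_t\bar f_t(u)+C\sqrt{\Lambda T}.
\]
For the converse, apply Theorem~\ref{thm:lower}(a) with
\[
s=\lceil8\log(64Q)\rceil,\qquad W=32\lfloor d/(32s)\rfloor,\qquad k=\lceil32T/W\rceil.
\]
The learner's expected capped loss is at least $T/8$, while $\sum_t\bar f_t(u)\le k=\calO(T\log Q/d)$. Both statements now follow from~\eqref{eq:rho}. \qed

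\section{Useful bounds}

\begin{fact}[Borell's lemma~\cite{borell}]\label{fact:borell}
There is an absolute constant $c_B>0$ with the following property. For every log-concave probability density $\pi$ on $\real^d$ and every affine function $Y\not\equiv0$,
\[
\E_\pi\exp\big(c_B|Y|/\E_\pi|Y|\big)\le2.
\]
In particular, $\E_\pi Y^2\le2c_B^{-2}(\E_\pi|Y|)^2$.
\end{fact}

\begin{fact}\label{fact:strong}
Let $\pi\propto e^{-V}$, where $V:\real^d\to\real$ is $m$-strongly convex with minimizer $\theta^*$. Then $\mathrm{Var}_\pi\inner v\theta\le\|v\|^2/m$ for every $v$, and $\E_\pi\|\theta-\theta^*\|^2\le d/m$.
\end{fact}

The first bound is the Brascamp--Lieb inequality~\cite{bl}. The second follows from strong convexity and the identity $\E_\pi\inner{\nabla V(\theta)}{\theta-\theta^*}=d$, obtained by integrating by parts.

\begin{fact}[Log-concave sampling~\cite{lv}]\label{fact:sampling}
Let $V$ be convex and $\Gamma$-Lipschitz on a given ball of radius $R$ in $\real^d$. One can sample from the density proportional to $e^{-V}$ on that ball, within total variation distance $\delta$, using $\mathrm{poly}(d,\log(2+\Gamma R),1/\delta)$ arithmetic operations and evaluations of $V$.
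\end{fact}

\begin{lemma}\label{lem:ball}
Let $U$ be the ball of radius $r$ around $u$.
\begin{enumerate}
\item[(a)] If $f$ is $G$-regular, then $\sup_Uf\le f(u)+(e^{Gr}-1)\max\{1,f(u)\}$.
\item[(b)] If $\|u\|\le R$ and $r\le R$, then $\mathcal N(0,(R^2/d)\mathrm{Id})$ gives $U$ mass at least $e^{-3d}(r/R)^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $v$, let $F(x)=f(u+xv)$. Then $F'\le G\max\{1,F\}$ almost everywhere. Gr\"onwall's inequality gives $\max\{1,F(x)\}\le e^{Gx}\max\{1,F(0)\}$ for $x\ge0$. Integrating the resulting bound on $F'$ proves (a).

The ball $U$ contains a cube of side $2r/\sqrt d$. On $U$ we have $\|\theta\|\le2R$, so the Gaussian density is at least $(d/(2\pi R^2))^{d/2}e^{-2d}$. Multiplying this by the volume of the cube proves (b).
\end{proof}

\end{document}
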